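# Near-Optimal Goal Representations Without Accurate Dynamics Models

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how much return a goal-conditioned hierarchical policy loses by communicating through a learned representation. Nachum et al. (2019) bound this loss when the representation defines an accurate model of the dynamics. We remove the accuracy requirement. Keeping their low-level objective, we bound the loss in terms of how much *one additional feature* could reduce a representation learning objective. This gain never exceeds their model error, and it can be made small in bounded dimension whether or not the model becomes accurate. As a result, every finite MDP has, for each data distribution, a reward-independent representation of dimension logarithmic in the number of states that competes with all policies covered by the data, for all rewards. Under the original hypothesis we improve the original bound by a factor $\sqrt{1-\gamma^c}$, where $c$ is the number of steps between goals. Lower bounds show that the main inequality can hold with equality and that both consequences have the right worst-case order.

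## 1 Introduction

In goal-conditioned hierarchical reinforcement learning, a higher-level policy issues a goal every $c$ steps and a lower-level policy pursues it (Dayan & Hinton, 1993; Vezhnevets et al., 2017). Goals live in a representation space, which limits the behaviors that the higher level can request. Nachum et al. (2019) quantified the cost of this limit. They associate an energy-based dynamics model with the representation. Their main result, Claim 4, says that if this model has KL error at most $\epsilon^2/8$ at every state and behavior, then the hierarchy loses at most

$$\frac{2\gamma R_{\max}}{(1-\gamma)(1-\gamma^c)}\,\epsilon .$$

The hypothesis asks a compressed code to predict the entire future state. It also asks a single distribution to predict all of the next $c$ states. For $c\ge2$ and $\gamma\ge\frac12$, one behavior that deterministically visits $c$ distinct states is enough to make the bound vacuous for every representation (Proposition 7).

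We show that the model need not be accurate. It is enough that the representation be hard to improve. We subtract from the model error the smallest error that any feasible behavior would incur, and let $\Delta$ be the largest reduction of this excess obtainable from one more feature. Our main result, Theorem 3, bounds the loss by

$$\frac{\gamma R_{\max}}{1-\gamma}\sqrt{\frac{2C\Delta}{1-\gamma^c}},$$

where $C$ measures how well the data cover the policy we compete with. A second form allows an inexact lower level and an arbitrary class of behaviors. It implies Claim 4 of Nachum et al. in full generality, with the optimal dependence on the horizon.

The advantage of $\Delta$ over a model error is that we can prove it small. The objective is nonnegative, so among $d$ successive dimensions one must gain at most a $1/d$ fraction of its initial value. This gives a guarantee with no structural assumption on the dynamics (Theorem 5). For example, in any finite MDP,

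$$d=\left\lceil\frac{C\log|S|}{2(1-\gamma^c)\,\delta^2}\right\rceil$$

goal dimensions suffice to lose at most a $\delta$ fraction of the range of values. This consequence needs one change to the architecture: the representation may see whether the current step is the last of its block. We show that it fails without this change.

## 2 Framework

Consider an MDP with state space $S$, discount $\gamma\in(0,1)$, and a reward on states with $|R|\le R_{\max}$. Time is divided into blocks of $c$ steps. Let $\Pi$ be any class of $c$-step policies, which we call *behaviors*. At the first state $s$ of a block, the higher level chooses $g\in\mathbb R^d$ and the lower level runs the behavior $\Psi(s,g)\in\Pi$. Put

$$H_c=\frac1{1-\gamma^c},\qquad \bar V=\frac{\gamma R_{\max}}{1-\gamma}.$$

We write $Pv$ for the mean of $v$ under $P$, and $\mathrm{kl}(p\|q)$ for the KL divergence between Bernoulli laws. All maps below are assumed measurable.

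Define a distribution on $\{1,\dots,c\}$ by $\alpha_k=(1-\gamma)\gamma^{k-1}$ for $k<c$ and $\alpha_c=\gamma^{c-1}$. These are the weights $\gamma^{k-1}w_k/\overline w$ of Nachum et al. Let $P_{s,\pi}$ be the law of $(k,s_k)$, where $k\sim\alpha$ and $s_k$ is the state after $k$ steps of $\pi$ from $s$. Let $\mathcal P_s$ be the convex hull of $\{P_{s,\pi}:\pi\in\Pi\}$.

We call $\Pi$ *convex* if each of these sets is already convex. This holds if the lower level may randomize among behaviors. It also holds for the class of all randomized Markov $c$-step policies in a finite MDP, since any mixture has the same state marginals as such a policy (Derman & Strauch, 1966).

A *feature* is a bounded function of $(k,s)$ that depends on $k$ only through the flag $\mathbf 1[k=c]$. A *representation* is a map $f(k,s)\in\mathbb R^d$ with the same dependence on $k$. The representations of Nachum et al. are those that ignore the flag.

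Fix a distance $D\ge0$ and a prior $\rho$ on $S$. The prior may depend on the first state of the block, which we suppress in the notation. For a real function $h$ that is bounded above, define the distribution

$$K_h(k,s')\propto\alpha_k\,\rho(s')\,e^{h(k,s')}.$$

The goal $g$ has energy $h_g=-D(f(\cdot),g)$. The low-level objective of Nachum et al. is the $\alpha$-weighted mean of $-D(f,g)+\log\rho(s_k)-\log P_\pi(s_k|s)$. Maximizing it amounts to

$$\Psi(s,g)\in\arg\min_{\pi\in\Pi}\ \mathrm{KL}(P_{s,\pi}\|K_{h_g}).\tag{1}$$

Their hypothesis is that $f$ ignores the flag and that some *inverse goal model* $\varphi:S\times\Pi\to\mathbb R^d$ satisfies

$$\sup_{s,\pi}\ \mathrm{KL}\big(P_{s,\pi}\,\|\,K_{h_{\varphi(s,\pi)}}\big)\le\epsilon^2/8.\tag{2}$$

## 3 Sub-Optimality Under Coverage

A *block policy* $\sigma(\pi|s)$ chooses behaviors directly. The sub-optimality of $\Psi$ compares the best block policy with the best hierarchical policy:

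$$\mathrm{SubOpt}(\Psi)=\sup_s\Big[\sup_\sigma V^\sigma(s)-\sup_{\pi_{\rm hier}}V^{\pi_{\rm hier}}(s)\Big].$$

It is always at most $2\bar V$. Nachum et al. prove that (1) and (2) imply $\mathrm{SubOpt}(\Psi)\le2\bar VH_c\,\epsilon$.

We compare policies one at a time, from an arbitrary initial distribution. Given $\sigma$, let $\sigma_\varphi$ be the hierarchical policy that draws $\pi\sim\sigma(\cdot|s)$ and issues the goal $\varphi(s,\pi)$. With $r=(1+R/R_{\max})/2$, the *score* of a policy is $(1-\gamma)\sum_{n\ge1}\gamma^{n-1}\mathbb E\,r(s_n)\in[0,1]$. Let $p$ and $q$ be the scores of $\sigma$ and $\sigma_\varphi$, so that

$$V^\sigma-V^{\sigma_\varphi}=2\bar V(p-q).$$

Representations are trained on a distribution $\mu$ over $S\times\Pi$, such as a replay distribution. Let $\pi_n$ be the behavior used in block $n$, and let

$$\nu=(1-\gamma^c)\sum_{n\ge0}\gamma^{cn}\,\mathrm{Law}_\sigma(s_{nc},\pi_n)$$

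be the occupancy of $\sigma$. We say that $\sigma$ is *$C$-covered* if $\nu\le C\mu$. No coverage of $\sigma_\varphi$ is needed. Our bounds apply to $\mathrm{SubOpt}(\Psi)$ whenever an optimal policy is $C$-covered from every initial state. Under a uniform hypothesis such as (2), coverage costs nothing, because we can take $\mu=\nu$.

## 4 Hard-to-Improve Representations Have Bounded Sub-Optimality

Define the *excess loss* of a behavior by

$$\ell(s,\pi;h)=\mathrm{KL}(P_{s,\pi}\|K_h)-\inf_{P\in\mathcal P_s}\mathrm{KL}(P\|K_h)\ \ge0,$$

with $\ell=\infty$ if the first term is infinite. Our representation learning objective is

$$L(f,\varphi)=\mathbb E_{(s,\pi)\sim\mu}\,\ell(s,\pi;h_{\varphi(s,\pi)}),$$

which we assume to be finite. For a feature $v$, put

$$\Gamma_v(s,\pi)=\ell(s,\pi;h_{\varphi(s,\pi)})-\ell(s,\pi;h_{\varphi(s,\pi)}+v).$$

The *one-feature gain* is

$$\Delta(f,\varphi)=\sup_v\ \mathbb E_\mu\max\{\Gamma_v,0\}.$$

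This is the largest reduction of $L$ available from one new feature together with one new goal bit that switches it on. Neither $L$ nor $\Delta$ involves the reward. Since $\ell$ and KL are nonnegative,

$$\Delta\ \le\ L\ \le\ \mathbb E_\mu\,\mathrm{KL}\big(P_{s,\pi}\|K_{h_{\varphi(s,\pi)}}\big).\tag{3}$$

The gain can be much smaller than $L$, because a single $v$ must serve all pairs $(s,\pi)$.

### 4.1 Single Steps ($c=1$) and an Exact Lower Level

When $c=1$ the flag is constant, and the architecture is exactly that of Nachum et al.

**Theorem 1.** *Let $c=1$, let $\Pi$ be the set of distributions over actions, and let $\Psi$ satisfy (1). For every reward and every $C$-covered $\sigma$,*

$$V^\sigma-V^{\sigma_\varphi}\le\frac{\gamma R_{\max}}{(1-\gamma)^{3/2}}\sqrt{2C\Delta}.$$

Proofs for this section are in Appendices A and B. The idea is that if $\sigma_\varphi$ is much worse than $\sigma$, then its own value function distinguishes the requested transitions from the delivered ones. A logarithmic transform of that value function is then a feature with large gain.

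### 4.2 Temporal Abstraction ($c\ge1$) and a General Lower Level

For a pair $(s,\pi)$, write $P=P_{s,\pi}$ for the requested law and $Q=P_{s,\Psi(s,\varphi(s,\pi))}$ for the delivered law. We first show that one test function accounts for the whole loss.

**Theorem 2.** *For any $\Psi,\varphi,\sigma$, any reward and any $t\ge0$, there is a feature $F$ with $1\le F\le e^t$ such that*

$$tp-\log(1-q+qe^t)\ \le\ H_c\,\mathbb E_\nu\big[P\log F-\log QF\big].$$

Next we relate the right side to the gain. We measure the error of the lower level by

$$\eta=\mathbb E_{(s,\pi)\sim\nu}\ \ell\big(s,\Psi(s,\varphi(s,\pi));\,h_{\varphi(s,\pi)}\big).$$

It vanishes if $\Pi$ is convex and $\Psi$ satisfies (1).

**Theorem 3 (main result).** *Let $\Pi,D,\rho,f,\varphi,\Psi$ and the reward be arbitrary, with $L(f,\varphi)<\infty$. Let $\sigma$ be $C$-covered, and suppose $p>q$.*

*(a) If $\eta=0$, then*

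$$\mathrm{kl}(p\|q)\le H_c\,C\Delta,\qquad\text{and hence}\qquad V^\sigma-V^{\sigma_\varphi}\le\bar V\sqrt{2H_c\,C\Delta}.$$

*(b) In general, $(p-q)^2\le\frac43H_c\,(C\Delta+e\eta)$.*

Part (a) gives a faster rate on tasks that can be solved perfectly: if $p=1$, the loss is at most $2\bar VH_cC\Delta$. Part (b), combined with (3), strengthens the earlier theorem without changing any of its assumptions.

**Corollary 4.** *Under (1) and (2),*

$$\mathrm{SubOpt}(\Psi)\le0.79\sqrt{1-\gamma^c}\cdot2\bar VH_c\,\epsilon.$$

*If $\Pi$ is convex, $0.79$ may be replaced by $\frac14$.*

## 5 Learning

### 5.1 Learning Hard-to-Improve Representations

Take $D(z,g)=\frac12\|z-g\|^2$. Let $L_j$ be the infimum of $L(f,\varphi)$ over bounded $j$-dimensional representations $f$ and all $\varphi$. In dimension zero there is nothing to choose, and

$$L_0\le\mathbb E_\mu\,\mathrm{KL}(P_{s,\pi}\|\alpha\otimes\rho).$$

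If $\rho$ is the marginal of $s_k$ in the data, the right side is the mutual information between $s_k$ and $(s,\pi,k)$. If $S$ is finite and $\rho$ is uniform, it is at most $\log|S|$.

**Theorem 5.** *Suppose $L_0<\infty$.*

*(a) Let $\lambda>0$. Any pair $(f,\varphi)$, with $f$ bounded, that minimizes $L+\lambda\dim f$ to within $\lambda$ has $\dim f\le L_0/\lambda+1$ and $\Delta\le2\lambda$.*

*(b) For every $d\ge1$, some pair of dimension at most $d$ has $\Delta\le L_0/d$. If $\Pi$ is convex and $\Psi$ satisfies (1), this one pair achieves*

$$V^\sigma-V^{\sigma_\varphi}\le\bar V\sqrt{\frac{2H_c\,C\,L_0}{d}}$$

*simultaneously for all rewards, all initial distributions, all $C$, and all $C$-covered $\sigma$.*

The proof is in Appendix C. In a finite MDP with all randomized behaviors, the minimum in (1) exists by compactness. Part (b) with uniform $\rho$ then gives the dimension stated in the introduction.

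**Connection to contrastive learning.** Up to a term that does not depend on $h$, for bounded $h$ we have

$$\ell(s,\pi;h)=-P_{s,\pi}h+\sup_{P\in\mathcal P_s}\big[Ph-\mathrm{KL}(P\|\alpha\otimes\rho)\big].$$

If the supremum ranged over all distributions, it would be the log-partition function, and we would recover the contrastive loss of Nachum et al. Their loss contrasts observed futures with arbitrary states from the prior. Ours contrasts them only with futures that the lower level could produce from the same state.

### 5.2 Training the Lower Level

The low-level objective is unchanged. For convex $\Pi$, the quantity $\eta$ is the average optimality gap of $\Psi$ for that objective. By Theorem 3(b), approximate optimization suffices, and only at the states and goals generated by $\nu$. As in Nachum et al., the objective contains log-densities that must be estimated in practice. The effect of that estimation enters through $\eta$.

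## 6 Related Work

The closest work is Nachum et al. (2019), from which we take the framework, the low-level objective and the inverse goal model. Yang et al. (2022) bound the imitation error of single-step latent actions by an *average* KL model error under a coverage condition, together with decoding and cloning errors. Abel et al. (2020) and Cipollone et al. (2025) bound the loss of abstractions whose options approximately reproduce specified values or dynamics. Hyeon et al. (2026) study an information-theoretic sufficiency condition for goal representations, and Araz et al. (2026) analyze goals that approximately preserve a given critic. These results are conditional on the accuracy of the abstraction. We know of no earlier sub-optimality bound for goal representations in terms of a marginal gain, or of a dimension bound like Theorem 5.

The mechanism behind the square root in the horizon is known. Variance and trajectory-divergence arguments give similar savings (Azar et al., 2013; Foster et al., 2024), and Lobel & Parr (2024) give a tight simulation lemma for total variation error. Theorem 2 obtains the saving from a single test function. It therefore remains useful when the requested and delivered laws are far apart.

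The excess loss is a Fenchel–Young loss (Blondel et al., 2020), of the kind used in maximum-entropy and regularized inverse reinforcement learning (Ziebart et al., 2008; Schlaginhaufen & Kamgarpour, 2024). We analyze it with the Pythagorean inequality for information projections (Csiszár, 1975; Topsøe, 1979). The gain of a candidate feature comes from Della Pietra et al. (1997). The pigeonhole step in Theorem 5 is the increment argument behind weak regularity lemmas (Frieze & Kannan, 1999; Trevisan et al., 2009). Our contribution is to show that such a gain controls hierarchical return for all rewards, and to determine the resulting rates.

## 7 Lower Bounds and Examples

Proofs for this section are in Appendix D.

**Theorem 6.** *Fix any $\gamma$ and $c$. In each instance below, $\Pi$ is convex, $D(z,g)=\frac12\|z-g\|^2$, and $\Psi$ satisfies (1).*

*(i) For all $0<q<p\le1$, there is an instance with $C=1$ in which $\sigma$ is optimal with score $p$, every hierarchical policy has score $q$, and $\mathrm{kl}(p\|q)=H_c\Delta$.*

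*(ii) For every $\epsilon\in(0,1]$, there is an instance satisfying (2) with $\mathrm{SubOpt}(\Psi)\ge\frac{\bar V}{6}\min\{1,\epsilon\sqrt{H_c}\}$.*

*(iii) For all $d\ge1$ and $B>0$, there are a finite MDP, $\rho$, $\mu$ and $C$ with $CL_0\le B$ such that the following holds. For every bounded $d$-dimensional representation, some reward has a $C$-covered optimal policy that exceeds the value of every hierarchical policy by at least*

$$\frac{\bar V}{36}\min\Big\{1,\sqrt{H_cB/d}\Big\}.$$

*(iv) If $B\le2/((d+2)H_c)$, the same gap can be forced with $C=2$ in a continuous MDP, against a covered policy that need not be optimal.*

Thus Theorem 3(a) is attained, and Corollary 4 has the optimal order. Over instances with $CL_0\le B$, the worst-case loss of the best $d$-dimensional representation is $\Theta\big(\bar V\min\{1,\sqrt{H_cB/d}\}\big)$. The instances in (iii) have $C$ of order $d$, and those in (iv) have small $L_0$. We do not determine the best rate in $d$ when $C$ and $L_0$ are each held fixed.

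**Proposition 7.** *Let $\gamma\ge\frac12$.*

*(i) Let $c\ge2$, and suppose that for some $(s,\pi)$ the laws of $s_1,\dots,s_c$ are pairwise singular. Then (2) forces $2\bar VH_c\,\epsilon\ge4\bar V$, whatever the dimension, distance and prior.*

*(ii) For $c=2$, there is a four-state MDP in which every representation that ignores the flag, in any dimension, has $\mathrm{SubOpt}(\Psi)\ge\gamma R_{\max}/(2-\gamma)$ for some reward, where $\Psi$ is given by (1).*

## 8 Conclusion

A goal representation is near-optimal against covered policies as soon as one more feature would do little to improve it. This condition is weaker than model accuracy, and it can be met in bounded dimension whenever $L_0$ is finite. Our results concern population objectives and unrestricted features. We give no bounds on computation or sample size, and the coverage coefficient can grow exponentially with $c$ for undirected data. Extending the guarantee to restricted function classes is a natural next step.

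## A Proof of Theorem 2

Let $u(s)\in[0,1]$ be the score of $\sigma_\varphi$ started at $s$, so that $q=\mathbb E\,u(s_0)$. Define a feature with values in $[0,1]$ by

$$\bar u(k,x)=r(x)\quad(k<c),\qquad \bar u(c,x)=(1-\gamma)r(x)+\gamma u(x).$$

For any behavior $\pi'$ run from $s$,

$$P_{s,\pi'}\bar u=(1-\gamma)\sum_{k=1}^c\gamma^{k-1}\mathbb E\,r(s_k)+\gamma^c\,\mathbb E\,u(s_c).$$

The Bellman equation of $\sigma_\varphi$ therefore reads $u(s)=\mathbb E_{\pi\sim\sigma(\cdot|s)}\,Q\bar u$.

Put $\psi(y)=\log(1+(e^t-1)y)$ and $F=1+(e^t-1)\bar u$. The function $\psi$ is concave with $\psi(0)=0$ and $\psi(1)=t$, so $\psi(y)\ge ty$ on $[0,1]$. Since $\log QF=\psi(Q\bar u)$, Jensen's inequality gives

$$\mathbb E_{\pi\sim\sigma(\cdot|s)}\log QF\le\psi(u(s)).\tag{4}$$

We also have $\psi(\bar u(k,x))\ge t\,r(x)$ for $k<c$, and $\psi(\bar u(c,x))\ge(1-\gamma)t\,r(x)+\gamma\psi(u(x))$. Hence, with expectations under $\pi$ from $s$,

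$$P\log F\ge t(1-\gamma)\sum_{k=1}^c\gamma^{k-1}\mathbb E\,r(s_k)+\gamma^c\,\mathbb E\,\psi(u(s_c)).\tag{5}$$

Apply (4) and (5) in block $n$ of a trajectory of $\sigma$, multiply by $\gamma^{cn}$, and sum over $n$. The rewards add up to $tp$, and the bounded terms $\gamma^{cn}\,\mathbb E\,\psi(u(s_{nc}))$ telescope. Thus

$$H_c\,\mathbb E_\nu[P\log F-\log QF]\ \ge\ tp-\mathbb E\,\psi(u(s_0))\ \ge\ tp-\psi(q).\qquad\blacksquare$$

## B Proof of Theorem 3 (Generalization of Theorem 1) and Corollary 4

We use two known facts.

**Information projection** (Topsøe, 1979; see also Csiszár & Matúš, 2003). Let $K$ be a probability measure, and let $\mathcal P$ be a convex set of probability measures with $m=\inf_{P'\in\mathcal P}\mathrm{KL}(P'\|K)<\infty$. Then there is a probability measure $O$, not necessarily in $\mathcal P$, such that

$$\mathrm{KL}(P'\|O)\le\mathrm{KL}(P'\|K)-m\qquad\text{for all }P'\in\mathcal P.\tag{6}$$

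**Donsker–Varadhan inequality.** For probability measures $P',O$ and bounded $v$,

$$P'v-\mathrm{KL}(P'\|O)\le\log Oe^v.\tag{7}$$

**Step 1: a lower bound on the gain.** Fix $(s,\pi)$ with finite excess loss. This holds $\mu$-almost surely, and so also $\nu$-almost surely. Let $h=h_{\varphi(s,\pi)}$, and take $m$ and $O$ from (6) with $K=K_h$ and $\mathcal P=\mathcal P_s$.

For bounded $v$, we have $\mathrm{KL}(P'\|K_{h+v})=\mathrm{KL}(P'\|K_h)-P'v+\log K_he^v$. The last term cancels in $\ell$, so

$$\Gamma_v=Pv-\sup_{P'\in\mathcal P_s}\big[P'v-(\mathrm{KL}(P'\|K_h)-m)\big].$$

The supremum lies between $\inf v$ and $\sup v$. By (6) and (7), it is at most $\log Oe^v$. Therefore

$$|\Gamma_v|\le\sup v-\inf v,\qquad \Gamma_v\ge Pv-\log Oe^v.\tag{8}$$

Let $\eta'=\eta'(s,\pi)$ be the integrand in the definition of $\eta$. Since $Q\in\mathcal P_s$, inequality (6) gives $\mathrm{KL}(Q\|O)\le\eta'$. Finally, coverage gives, for every feature $v$,

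$$\mathbb E_\nu\Gamma_v\le C\,\mathbb E_\mu\max\{\Gamma_v,0\}\le C\Delta.\tag{9}$$

**Step 2: part (a).** If $\eta=0$, then $Q=O$ for $\nu$-almost every pair. Take $F$ from Theorem 2 and $v=\log F$. By (8) and (9),

$$tp-\log(1-q+qe^t)\le H_c\,C\Delta\qquad\text{for all }t\ge0.$$

For $p>q$, the supremum of the left side over $t\ge0$ is $\mathrm{kl}(p\|q)$. Pinsker's inequality $2(p-q)^2\le\mathrm{kl}(p\|q)$ gives the bound on values. That bound is trivial if $p\le q$, so Theorem 1 follows by setting $c=1$.

**Step 3: replacing $O$ by $Q$.** Let $1\le F\le e^t$. Put $\kappa=e^{-t/2}$ and $z=\sqrt{F/QF}-1$. Then $0<1+z\le1/\kappa$, so $1-\kappa z\ge\kappa$. Also $Q(z+z^2/2)=0$, because $Q[(1+z)^2]=1$.

On $[-1,1/\kappa-1]$, the function $y\mapsto\log(1-\kappa y)+\kappa(y+y^2/2)$ vanishes at $0$ and has derivative

$$\frac{\kappa y\,(1-\kappa(1+y))}{1-\kappa y}.$$

This is nonpositive for $y\le0$ and nonnegative for $y\ge0$. The function is therefore nonnegative, which gives $Q\log(1-\kappa z)\ge0$. Applying (7) to $Q$ and $\log(1-\kappa z)$ yields

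$$-\eta'\le\log(1-\kappa\,Oz)\le-\kappa\,Oz.$$

So $Oz\le e^{t/2}\eta'$, and

$$\log O\sqrt F=\tfrac12\log QF+\log(1+Oz)\le\tfrac12\log QF+e^{t/2}\eta'.\tag{10}$$

**Step 4: part (b).** Take $F$ from Theorem 2 and $v=\frac12\log F$. By (8) and (10), $P\log F-\log QF\le2\Gamma_v+2e^{t/2}\eta'$. Hoeffding's lemma gives $\log(1-q+qe^t)\le tq+t^2/8$. Theorem 2 and (9) now imply

$$t(p-q)-t^2/8\le2H_c\,(C\Delta+e^{t/2}\eta).$$

Choose $t=2(p-q)\le2$. The left side is $\frac32(p-q)^2$, and $e^{t/2}\le e$. $\blacksquare$

**Proof of Corollary 4.** Fix an initial state and a block policy $\sigma$. Take $\mu=\nu$ and $C=1$. By (2) and (3), $\Delta\le L\le\epsilon^2/8$. By (1), $\ell(s,\Psi(s,g);h_g)\le\ell(s,\pi;h_g)$, so $\eta\le L\le\epsilon^2/8$. Part (b) gives

$$p-q\le\sqrt{(1+e)/6}\,\sqrt{H_c}\,\epsilon\le0.79\sqrt{H_c}\,\epsilon.$$

If $\Pi$ is convex, then $\eta=0$, and part (a) gives $p-q\le\sqrt{H_c}\,\epsilon/4$. Multiply by $2\bar V$ and take the supremum over $\sigma$ and the initial state. $\blacksquare$

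## C Proof of Theorem 5

We first show that every pair with $f$ bounded, dimension $j$ and finite loss satisfies

$$\Delta(f,\varphi)\le L(f,\varphi)-L_{j+1}.\tag{11}$$

Fix a feature $v$ and $a>0$, and let $b(s,\pi)=\mathbf 1[\Gamma_v(s,\pi)>0]$. Put $f'=(f,av)$ and $\varphi'=(\varphi,b/a)$. The new energy at $(s,\pi)$ is

$$h_{\varphi(s,\pi)}+bv-\tfrac12a^2v^2-\frac{b^2}{2a^2}.$$

The last term is constant in $(k,s')$ and does not affect $\ell$. The first inequality in (8) holds for any base energy with finite loss, so the third term changes $\ell$ by at most $\frac12a^2\|v\|_\infty^2$. Hence

$$L_{j+1}\le L(f,\varphi)-\mathbb E_\mu\max\{\Gamma_v,0\}+\tfrac12a^2\|v\|_\infty^2.$$

Letting $a\to0$ and then taking the supremum over $v$ proves (11).

(a) Let $j=\dim f$. Comparison with dimension $0$ gives $L+\lambda j\le L_0+\lambda$, which bounds $j$. Comparison with dimension $j+1$ gives $L+\lambda j\le L_{j+1}+\lambda(j+1)+\lambda$. So $\Delta\le2\lambda$ by (11).

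(b) If $L_0=0$, use dimension $0$. Otherwise, appending a zero coordinate shows that $L_0\ge L_1\ge\dots\ge0$. So some $j\in\{0,\dots,d\}$ has $L_j-L_{j+1}\le L_0/(d+1)$. Choose a pair of dimension $j$ with $L\le L_j+L_0/(d(d+1))$. Then (11) gives $\Delta\le L_0/d$. This choice involves neither the reward nor $\sigma$, and Theorem 3(a) completes the proof. $\blacksquare$

## D Proofs of Theorem 6 and Proposition 7

We use $\mathrm{KL}\le\chi^2$, and in particular $\mathrm{kl}(\frac{1+\theta}2\|\frac12)\le\theta^2$. In absorbing states, all block policies below use one fixed behavior. Every behavior has zero excess loss there.

**Theorem 6(i).** From the initial state $s_0$, action $a\in[0,p]$ leads with probability $a$ to an absorbing state of reward $R_{\max}$. Otherwise it leads to one of reward $-R_{\max}$. Give these states prior masses $q$ and $1-q$, and let $f$ be constant.

The objective in (1) is $\mathrm{kl}(a\|q)$, so every goal yields $a=q$. Let $\sigma$ play $a=p$, and let $\mu=\nu$. The state $s_0$ has weight $1/H_c$, so $\Delta\le L=\mathrm{kl}(p\|q)/H_c$. Theorem 3(a) gives the reverse inequality.

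**Theorem 6(ii).** Let $\theta=\epsilon/3$ and $S=\mathbb Z\times\{\pm1\}$. One action leaves the state unchanged. Each other action $b\in[0,1]$ moves $(x,y)$ to $(x+y,y')$, where $y'$ is a random sign with mean $b\theta$. A behavior in $\Pi$ plays some $b$ and then stays for $c-1$ steps. Put

$$R(x,y)=R_{\max}\,\mathrm{sign}(x+y),\quad \rho(x,y)\propto2^{-|x|},\quad f(x,y)=Nx,\quad \varphi((x,y),b)=N(x+y).$$

The divergence in (2) is at most

$$\theta^2+\log\Big(1+\sum_{j\ne0}2^{|j|}e^{-N^2j^2/2}\Big),$$

which is below $\epsilon^2/8$ for large $N$. For any goal, the objective in (1) depends on $b$ only through $\mathrm{kl}(\frac{1+b\theta}2\|\frac12)$. Thus $\Psi$ always plays $b=0$. By symmetry, every hierarchical policy has value $0$ from $(-1,1)$.

If instead $b=1$ is always played, the value $Z_n$ of $x+y$ after $n$ blocks is a random walk from $0$ with drift $\theta$. Let $m_n=\mathbb E\,\mathrm{sign}(Z_n)$. Then

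$$m_{2j+1}-m_{2j}=\theta\Pr(Z_{2j}=0),$$

$$m_{2j+2}-m_{2j+1}=\tfrac{1+\theta}2\Pr(Z_{2j+1}=-1)-\tfrac{1-\theta}2\Pr(Z_{2j+1}=1)=0.$$

With $\beta=\gamma^c$, the value of this policy is

$$\bar V\sum_{n\ge0}\beta^n(m_{n+1}-m_n)=\bar V\theta\sum_{j\ge0}\binom{2j}{j}\Big(\frac{\beta^2(1-\theta^2)}4\Big)^j=\frac{\bar V\theta}{\sqrt{1-\beta^2(1-\theta^2)}}.$$

The quantity under the root is at most $2/H_c+\theta^2$. The value is therefore at least $\bar V\min\{1,\theta\sqrt{H_c}\}/\sqrt3$, and $3\sqrt3<6$.

**Theorem 6(iii).** Put $M=40(d+1)$, $Y=\{\pm1\}^M$, and $\theta=\min\{1,\sqrt{H_cB/(80d)}\}$. The states are the initial state $s_0$ and absorbing states $(y,\xi)\in Y\times\{\pm1\}$. The prior is uniform.

An action at $s_0$ is a vector $z\in\{\pm\theta\}^Y$. It draws $y$ uniformly, and then draws $\xi$ with mean $z_y$. Randomized behaviors realize exactly the vectors $z\in[-\theta,\theta]^Y$.

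For $i\le M$, let $R_i(y,\xi)=R_{\max}\,\xi y_i$ and $R_i(s_0)=0$. The value of $z$ under $R_i$ is $\bar V\,\mathbb E_y[z_yy_i]$. The optimal policy plays $z_y=\theta y_i$ and has value $\bar V\theta$. Let $\mu$ be the average of the occupancies of these $M$ policies. Each is covered with $C=M$. Also $L_0\le\theta^2/H_c$, so $CL_0\le80d\,\theta^2/H_c\le B$.

Fix any $d$-dimensional $f$. Up to a term independent of $z$, the objective in (1) is

$$\mathbb E_y\Big[\mathrm{kl}\big(\tfrac{1+z_y}2\big\|\tfrac12\big)-z_y\,b_y(g)\Big],\qquad b_y(g)=\tfrac12\sum_k\alpha_k\big[h_g(k,(y,1))-h_g(k,(y,-1))\big].$$

Each $b_y$ is affine in $g$, since $\|g\|^2$ cancels. The minimizer $z_y(g)$ is $\tanh b_y(g)$ clipped to $[-\theta,\theta]$.

Fix goals $g_1,\dots,g_M$. Let $\omega_i(y)=1$ if $b_y(g_i)>0$, and $\omega_i(y)=-1$ otherwise. Then

$$z_y(g_i)\,y_i\le\theta\,\frac{1+\omega_i(y)y_i}2.$$

The vector $\omega(y)$ belongs to the set $\Omega$ of sign patterns that halfspaces of $\mathbb R^d$ induce on $g_1,\dots,g_M$. Halfspaces have VC dimension $d+1$, so Sauer's lemma gives $|\Omega|\le(eM/(d+1))^{d+1}=(40e)^{M/40}$. The sub-Gaussian maximal inequality gives

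$$\mathbb E_y\max_{\omega\in\Omega}\langle\omega,y\rangle\le\sqrt{2M\log|\Omega|}\le M\sqrt{\log(40e)/20}<M/2.$$

Hence $\frac1M\sum_i\mathbb E_y[z_y(g_i)y_i]\le3\theta/4$. The goals were arbitrary, so some $i$ has $\sup_g\mathbb E_y[z_y(g)y_i]\le3\theta/4$. Under $R_i$, every hierarchical policy loses at least $\bar V\theta/4$. Since $4\sqrt{80}<36$, the claim follows.

**Theorem 6(iv).** Let $m=d+2$ and $\theta=\sqrt{mH_cB/2}\le1$. Besides $s_0$, the states are the points $x$ of the unit sphere in $\mathbb R^m$, all absorbing. Let $\tau$ be the uniform law on the sphere. At $s_0$, an action $z$ with $\|z\|\le\theta$ produces the density $1+\langle z,x\rangle$ with respect to $\tau$. The prior is $\tau$ for blocks starting at $s_0$, and $\delta_x$ for blocks starting at $x$.

Let $\mu$ be the occupancy of the policy that draws $z$ uniformly from the sphere of radius $\theta$. Then $L_0\le\theta^2/(mH_c)=B/2$.

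For bounded $f$, the objective in (1) is a strictly increasing function of $\|z\|$ minus $\langle z,b(g)\rangle$, where

$$b(g)=\sum_k\alpha_k\int x\,h_g(k,x)\,d\tau(x).$$

The minimizer is therefore a multiple of $b(g)$. Since $\int x\,d\tau=0$, the map $b$ is affine, and its image spans at most $d+1$ dimensions. Choose a unit vector $y$ orthogonal to this image. Set $R(x)=R_{\max}\,\mathrm{sign}\langle y,x\rangle$ and $R(s_0)=0$.

Action $z$ has value $\bar V\langle z,y\rangle\,\mathbb E_\tau|x_1|$, so every hierarchical policy has value $0$. The data policy conditioned on $\langle z,y\rangle>0$ is $2$-covered and has value $\bar V\theta\,(\mathbb E_\tau|x_1|)^2$.

For a standard Gaussian vector $G$, we have $\mathbb E_\tau|x_1|=\mathbb E|G_1|/\mathbb E\|G\|\ge1/\sqrt{2m}$. Since $m\le3d$, the gap is at least

$$\frac{\bar V\theta}{2m}\ge\bar V\sqrt{\frac{H_cB}{24d}}.\qquad\blacksquare$$

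**Proposition 7(i).** Choose disjoint sets $A_k$ with $s_k\in A_k$ almost surely. When $f$ ignores the flag, the model in (2) has the form $\alpha\otimes K$. By data processing,

$$\frac{\epsilon^2}8\ge\sum_k\alpha_k\log\frac1{K(A_k)}\ge\sum_k\alpha_k\big(1-K(A_k)\big)\ge1-\max_k\alpha_k.$$

The last quantity is $\min\{\gamma,\,1-\gamma^{c-1}\}\ge(1-\gamma^c)/2$. Thus $\epsilon\ge2/\sqrt{H_c}$, and $2\bar VH_c\,\epsilon\ge4\bar V$.

**Proposition 7(ii).** From $s_0$, one action leads to $x$ and the other to $y$, and the lower level may randomize. The state $x$ moves to $y$, and $y$ moves to $x$, each with probability $(1-\gamma)/\gamma$. Otherwise they move to an absorbing state $z$. Take $\rho$ uniform.

Both actions have the same $\alpha$-averaged state law, $(1-\gamma)(\delta_x+\delta_y)+(2\gamma-1)\delta_z$. If $f$ ignores the flag, the mean energy is therefore the same for all behaviors. Only the entropy term in (1) varies, so $\Psi(s_0,g)$ mixes the two actions equally for every $g$.

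Let $R=R_{\max}(\mathbf 1_x-\mathbf 1_y)$. Then $V(x)=-V(y)=R_{\max}/(2-\gamma)$. From $s_0$, every hierarchical policy has value $0$, while the optimal value is $\gamma R_{\max}/(2-\gamma)$. $\blacksquare$
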